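# FROM FEATURES TO QUERY COMPLEXITY: POLYNOMIAL-TIME GROUP TESTING WITH AN UNKNOWN RANKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study noiseless adaptive group testing when the algorithm receives item features and the number of positives, but no ranking and no training labels. For $s$ positives among $d$ items, let $D=s(d-s)(1-\mathrm{AUC})$, where AUC is that of the best scorer in a given class, and put $G_\alpha=s\log_2\min\{d/s,\,1+\alpha D/s^2\}$. For linear scorers in dimension $v$ and $s\ge v\log^3d$, the minimax budget is $G_1+O(s)$. In this range we give a randomized polynomial-time algorithm that uses $G_v+O(s)$ queries on arbitrary features without knowing $D$. Efficiency thus costs at most $\log_2v+O(1)$ queries per positive.

When $d$ is polynomial in $v$, a cost of this order is unavoidable if continuous LWE is exponentially hard. Each polynomial-time algorithm then needs $G_{v^c}-O(1)$ queries, where $c>0$ depends on the polynomial bounds. Under a planted sparse vector assumption, $G_{v^c}-O(s)$ queries are needed for every $c<1/2$ when $s=v^{1+o(1)}$.

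For an arbitrary scorer class and polynomially bounded $\alpha$, we prove an unconditional equivalence. Up to a constant factor in $\alpha$, the budget $G_\alpha+O(s)+\mathrm{poly}(v,\log d)$ is efficiently attainable exactly when AUC $1-1/\alpha$ can be detected by an efficient two-sample test.

## 1 INTRODUCTION

A ranking with AUC close to one can exist and still be out of reach of every efficient screening procedure. Take $s=v^2$ positives among $d=v^3$ items, each with $v$ features, and suppose that some linear scorer has AUC at least $1-1/v$. With unlimited computation, $O(s)$ pooled tests find every positive. We show that, under a lattice assumption, a polynomial-time procedure needs $\Omega(s\log v)$ tests, the same order as without features. If the best AUC rises to $1-1/v^2$, then $O(s)$ tests suffice in polynomial time.

Our starting point is the exact-AUC curve of Anonymous (2026). There, a ranking is supplied before testing begins, and each query reports whether a chosen pool contains a positive. If the better orientation of the ranking misorders $D\ge s$ positive–negative pairs, recovery costs $\Theta(s+s\log(1+D/s^2))$ queries. That analysis leaves out the labels and computation needed to produce the ranking, and it asks for an end-to-end account.

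We study this end-to-end problem. The algorithm sees only features, and all of its label information comes from counted queries. Its benchmark is the best scorer in hindsight. No statistical model links features to labels. The answer is expressed through one family of curves,

$$
G_\alpha(d,s,D)=s\log_2\min\Big\{\frac ds,\;1+\frac{\alpha D}{s^2}\Big\},\qquad \alpha\ge1. \tag{1}
$$

The first term in the minimum is the cost of ignoring the features. The parameter $\alpha$ multiplies the ranking error.

**One efficient algorithm for arbitrary features.** For linear scorers, we attain $G_v+O(s+v\log^3d)$ in polynomial time. No margin or distributional assumption is needed. The algorithm alternates between fitting a ranking to a small labeled sample and screening a shortlist. Approximating the ranking error within a factor $O(v)$ is enough, because this factor enters the cost only through its logarithm.

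**A conditional lower bound of the same order.** Unlimited computation attains $G_1$ with the same additive term. If continuous learning with errors (CLWE) is exponentially hard and $d$ is polynomial in $v$, each polynomial-time algorithm is held to $G_{v^c}$ for some $c>0$. The bound applies to every adaptive strategy, including those that never fit a scorer. In the range of Corollary 1, efficiency therefore costs $\Theta(\log v)$ queries per positive.

**One threshold determines the whole curve.** For every scorer class, the attainable $\alpha$ is governed by a simpler question. How high must the best AUC be before an efficient test can tell that positives and negatives have different feature distributions? A test that works at AUC $1-1/\alpha$ yields the entire curve $G_\alpha$, up to $O(s)$ and a training term. Conversely, beating $G_\alpha$ by five queries along one polynomial parameter sequence yields a test at AUC $1-1/(10\alpha)$.

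**Related work.** Binary splitting comes within $s$ queries of the counting bound efficiently (Hwang, 1972). Existing guarantees with side information assume that item probabilities are supplied (Li et al., 2014; Kealy et al., 2014) or operate on an explicit list of candidate supports (Triesch, 1996; Gonen et al., 2022; Nikpey et al., 2024). Our unlimited-computation benchmark is essentially a consequence of such candidate search, but the list here is exponentially large. Computational barriers are known for designing non-adaptive tests (Gonen et al., 2022) and for inference from fixed random designs (Coja-Oghlan et al., 2022). Eliáš et al. (2024) incorporate the learning of a predictor into other online problems.

Our proofs draw on learning theory. Fitting a sample small enough to contain no errors is due to Kearns and Li (1993). Our leave-one-out step is the sampling argument of Gärtner and Welzl (2001). Turning a test into a weak predictor follows Vadhan (2017) and Kothari and Livni (2018), and we combine such predictors by smooth boosting with filtering (Servedio, 2003; Bradley and Schapire, 2007). Polynomial feature maps underlie the hardness results for agnostic halfspace learning of Daniely (2016), Diakonikolas et al. (2022), and Tiegel (2023). Those results give gaps of $v^{o(1)}$. We need a polynomial gap and one-sided errors, so we run that method at exponential scale, under a stronger assumption.

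## 2 PROBLEM SETUP AND SCORER CLASSES

There are $d\ge2$ items with visible features $x_1,\dots,x_d$ and a hidden support $S\subseteq[d]$ of known size $s\ge1$. A query on any pool reports, without noise, whether the pool meets $S$. Logarithms without a base are natural.

**Scorers and displacement.** A scorer class specifies, for each size parameter $v$, a set $\mathcal F_v$ of real-valued functions on a domain of finitely encoded features. For *linear scorers*, the features lie in $\mathbb Q^v$ and $f(x)=\langle w,x\rangle$ with $w\in\mathbb R^v$. Counting ties as errors, set

$$
D_f=\big|\{(i,j):i\in S,\ j\notin S,\ f(x_i)\le f(x_j)\}\big|=s(d-s)(1-\mathrm{AUC}_f),
\qquad D^*=\min_{f\in\mathcal F_v}D_f .
$$

**Budgets.** An algorithm *has budget $t$ at $(d,s,D)$* if it outputs $S$ within $t$ queries, with probability at least $2/3$, on every instance with at most $d$ items, $s$ positives, and $D^*\le D$. Lower bounds allow the algorithm to know $D$. Our upper bounds do not use this knowledge. Polynomial time refers to $v$ and the total length of the features.

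A *polynomial regime* gives $d,s,D$ as polynomially bounded integer functions of $v$, computable in time $\mathrm{poly}(v)$. Having a budget in a regime means having it for all sufficiently large $v$.

**Detectors.** For finitely supported feature distributions $P$ and $N$, define

$$
\mathrm{err}(P,N)=\min_{f\in\mathcal F_v}\Pr_{x\sim P,\;x'\sim N}[f(x)\le f(x')].
$$

An *$\alpha$-detector* is a randomized polynomial-time test that receives $m=\mathrm{poly}(v)$ independent samples from each distribution. For all large $v$, it accepts with probability at least $2/3$ if $\mathrm{err}(P,N)\le1/\alpha$, and with probability at most $1/3$ if $P=N$.

**Hardness assumptions.** In both assumptions, $u$ is a hidden uniformly random unit vector in $\mathbb R^n$, shared by all samples. To *distinguish* two sample sources means to have advantage at least $1/3$ for all large $n$.

**Assumption 1 (Exponential CLWE).** *A planted sample is $(y,z)$, where $y\sim\mathcal N(0,I_n)$ and*

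$$
z=2\sqrt n\,\langle u,y\rangle+\xi \bmod 1,\qquad \xi\sim\mathcal N(0,1/400).
$$

*In a null sample, $z$ is uniform on $[0,1)$ and independent of $y$. For some $\kappa>0$, no randomized algorithm using $2^{\kappa n}$ time and samples distinguishes the two sources.*

Bruna et al. (2021) introduced CLWE and gave a quantum reduction to it from worst-case lattice problems in the same dimension. The best known algorithms for those problems take exponential time. We use Assumption 1 as stated and do not derive it from that reduction.

**Assumption 2 (Noisy planted sparse vector).** *Fix any $1<a<2$, $0<\theta<1-a/2$, and $B>0$. Put $\rho=n^{-\theta}$ and $\sigma=n^{-B}$. A planted sample is standard Gaussian on $u^\perp$ and has an independent component $\sqrt{1-\sigma^2}\,\xi+\sigma g$ along $u$. Here $g\sim\mathcal N(0,1)$, while $\xi$ equals $\pm\rho^{-1/2}$ with probability $\rho/2$ each and is zero otherwise. No randomized polynomial-time algorithm distinguishes $\lceil n^a\rceil$ planted samples from standard Gaussian samples.*

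Mao and Wein (2021) prove low-degree lower bounds in this range. The inverse-polynomial noise excludes the known lattice attack on the noiseless problem (Zadik et al., 2022).

## 3 THE POLYNOMIAL-TIME AUC CURVE

**Theorem 1 (Linear scorers).** *The following statements hold for linear scorers in dimension $v$.*

*(a) With unlimited computation, an algorithm not given $D^*$ recovers $S$ using at most $G_1(d,s,D^*)+O(s+v\log^3d)$ queries. No algorithm has budget $G_1(d,s,D)-5$ at $(d,s,D)$.*

*(b) A polynomial-time algorithm not given $D^*$ recovers $S$ using at most*

$$
G_v(d,s,D^*)+O(s+v\log^3d)
$$

*queries.*

*(c) Under Assumption 1, for every polynomial regime and every polynomial time bound, there is $c>0$ such that no algorithm obeying the time bound has budget $G_{v^c}-5$.*

*(d) Under Assumption 2, let $1<a<2$ and $0<\theta<1-a/2$. In a polynomial regime with $s\le v^a$, no polynomial-time algorithm has budget $G_{v^\theta}-s-5$.*

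*The algorithms in (a) and (b) are randomized and always correct. Their query bounds hold with probability at least $9/10$, with absolute constants.*

The appearance of the same curve in all four parts reflects a general fact.

**Theorem 2 (Arbitrary scorer classes).** *Fix a scorer class and a positive integer function $\alpha(v)$ that is polynomially bounded and computable in time $\mathrm{poly}(v)$.*

*(i) If the class has an $\alpha$-detector, then an always-correct polynomial-time algorithm, not given $D^*$, uses at most*

$$
G_\alpha(d,s,D^*)+O(s)+\mathrm{poly}(v,\log d) \tag{2}
$$

*queries with probability at least $9/10$.*

*(ii) If a polynomial-time algorithm has budget $G_\alpha-5$ in some polynomial regime, then the class has a $10\alpha$-detector.*

*(iii) If a polynomial-time algorithm satisfies (2) on all instances, then the class has an $O(\alpha)$-detector.*

The upper bounds are proved in Section 4. We begin with the lower bounds, which all use one counting argument.

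### 3.1 From recovery to detection

**Lemma 1 (Uninformative features).** *Let $d'=\min\{d,\,s+\lfloor\alpha D/s\rfloor\}$. Suppose that $S$ is a uniformly random $s$-subset of $[d']$, independent of the features. Any algorithm outputs $S$ within $G_\alpha(d,s,D)-5$ queries with probability less than $0.09$.*

*Proof.* Since $d'+1\ge\min\{d,s+\alpha D/s\}$ and $d'\ge s$,

$$
\log_2\binom{d'}s\ge s\log_2\frac{d'}s\ge G_\alpha-s\log_2(1+1/s)\ge G_\alpha-\log_2e .
$$

Once the features and random coins are fixed, at most $2^t$ outputs are reachable within $t$ queries. The success probability is therefore at most $e/32<0.09$. □

For the lower bound in Theorem 1(a), take $\alpha=1$ and give item $i$ the first feature $-i$. Every $s$-subset of $[d']$ then has $D^*\le s(d'-s)\le D$.

*Proof of Theorem 2(ii).* Choose $S\subseteq[d']$ as in Lemma 1. Give its members independent features from $P$, and give the other $d'-s$ items independent features from $N$. Simulate the algorithm, answering queries from $S$. Accept if it outputs $S$ within its budget.

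If $\mathrm{err}(P,N)\le1/(10\alpha)$, an optimal scorer has expected displacement at most $s(d'-s)/(10\alpha)\le D/10$. Thus $D^*\le D$ with probability at least $0.9$, and the test accepts with probability at least $0.6$. If $P=N$, Lemma 1 bounds the acceptance probability by $0.09$. Run the test twice and accept if either run accepts. □

*Proof of Theorem 2(iii).* For a large constant integer $K$, take $D=s^2$ and $d=2K\alpha s$. Let $s$ be a polynomial in $v$ large enough that the last term of (2) is at most $s$. Here $G_{K\alpha}\ge G_\alpha+s\log_2(K/2)$, so (2) is at most $G_{K\alpha}-5$. Apply part (ii). □

### 3.2 Hiding a linear scorer

Theorem 1(c) and (d) require features that admit a good linear scorer but cannot be distinguished efficiently from features independent of $S$. Appendix A gives both constructions in full.

For CLWE, positives carry planted samples and negatives carry null samples. The cosine of $2\pi(z-2\sqrt n\langle u,y\rangle)$ separates the two sources. A Taylor polynomial of degree about $\delta n$ turns this statistic into a linear function of monomial features. The dimension is $e^{O(\delta\log(1/\delta))n}$, and the approximation fails with probability $e^{-\Omega(\delta^2n)}$. For fixed $\delta$, the failure probability is an inverse power of the dimension. We choose a polynomial lying below the cosine, so a failure never promotes a negative.

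For the sparse vector problem, a planted sample is usually almost orthogonal to $u$. A tiny shift of the sample therefore stores a number that $u$ can read linearly. The same shift is nearly invisible in a Gaussian sample. Two samples store $t$ and $t^2$, which makes $-(t-j)^2$ a linear score for the $j$th item in a group. This identifies the group's positive using only two samples, however large the group is.

### 3.3 The cost of efficiency

**Corollary 1.** *Consider linear scorers in a polynomial regime with $s\ge v\log^3d$ and $s^2\le D\le sd/v$. The minimax budget is $s\log_2(D/s^2)+O(s)$. Under Assumption 1, polynomial time raises it by $\Theta(s\log v)$, where the lower constant depends on the regime and the time bound.*

*Proof.* For $1\le\alpha\le v$, the minimum in (1) lies between $\alpha D/s^2$ and $2\alpha D/s^2$. Hence $G_\alpha=s\log_2(D/s^2)+s\log_2\alpha+O(s)$. Apply Theorem 1. □

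Table 1: Extra queries per positive in the range of Corollary 1, up to an additive constant.

| Computation | Extra queries | Hypothesis |
|---|---|---|
| Unlimited | $0$ | None |
| Polynomial | at most $\log_2v$ | None |
| Polynomial | at least $c\log_2v$ | Assumption 1 |
| Polynomial, $s=v^{1+o(1)}$ | at least $\theta\log_2v$ for every $\theta<1/2$ | Assumption 2 |

## 4 RECOVERY WITHOUT A RANKING

The algorithm works in phases. At the start of a phase, $W$ is the set of remaining items, $b=|S\cap W|$ is known, and $h=|W|-b$. Deleting items cannot create misordered pairs, so the optimal scorer has at most $D^*$ errors within $W$.

A *proposal routine with factor $\alpha$* returns a list $\mathcal L$ of subsets of $W$ that includes $W$ itself. With probability at least $1-1/(100d)$, some $A\in\mathcal L$ must satisfy

$$
|A\cap S|\ge b/2,\qquad |A|\le C\,(b+\alpha D^*/b), \tag{3}
$$

where $C\ge1$ is an absolute constant.

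> **Algorithm 1: Recovery from proposed shortlists**
>
> Set $W=[d]$ and $b=s$. While $b>0$:
>
> 1. Obtain $\mathcal L$ from the proposal routine.
> 2. Draw $\lceil32\log(200d|\mathcal L|)\rceil$ independent uniform positives from $W$.
> 3. Choose a smallest $A\in\mathcal L$ containing at least $3/8$ of these draws. If $|A|<b$, enlarge it within $W$ to size $b$.
> 4. Find all positives in $A$, and let $k$ be their number.
> 5. If $k<b/4$, test the remaining items individually and stop. Otherwise set $W\leftarrow W\setminus A$ and $b\leftarrow b-k$.

### 4.1 Screening the shortlists

We first record the standard splitting bounds (Hwang, 1972).

**Lemma 2 (Splitting).** *A uniform positive in $W$ can be drawn with $O(\log d)$ queries. A set containing $k$ positives can be labeled with $O(1+k\log d)$ queries. If its size is $n\ge b$, it can also be labeled with at most $k(\log_2(n/b)+2)+b+1$ queries.*

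*Proof.* Bisection finds the first positive in an ordered set known to contain one. A random order gives the first claim. Repeatedly testing the unclassified items and bisecting gives the second.

For the third, let $g$ be the least power of two with $g\ge n/b$. Repeatedly query the first $g$ unclassified items, or all of them if fewer remain. At most $b+1$ of these queries are negative. Each positive answer yields a new positive after at most $\log_2g$ further queries. □

**Lemma 3 (Query accounting).** *Suppose that a proposal routine with factor $\alpha$ makes at most $Q$ queries and lists at most $\Lambda$ sets. Algorithm 1 is always correct. With probability at least $9/10$, its cost is at most*

$$
G_\alpha(d,s,D^*)+O\big(s+Q\log d+\log^2d\,\log(d\Lambda)\big).
$$

*Proof.* Every reported label follows from oracle answers. The counts $b_0,b_1,\dots$ at the starts of the phases satisfy $b_j\le(3/4)^js$. Thus there are $O(\log d)$ phases, and never more than $d$. This bounds the cost of steps 1 and 2.

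By Hoeffding's inequality, step 2 estimates every fraction $|A\cap S|/b$ within $1/8$, except with probability $1/(100d)$. With probability at least $49/50$, both these estimates and the proposal guarantee hold in all phases. A set satisfying (3) then passes step 3, and every passing set contains at least $b/4$ positives. The fallback is never used, and the chosen set obeys

$$
\frac{|A|}{b}\le C\min\Big\{\frac db,\,1+\frac{\alpha D^*}{b^2}\Big\}
\le C\Big(\frac sb\Big)^2\min\Big\{\frac ds,\,1+\frac{\alpha D^*}{s^2}\Big\}.
$$

The numbers of positives found in step 4 sum to $s$. By Lemma 2, that step costs in total at most

$$
G_\alpha+O\Big(\sum_jb_j\big(1+\log(s/b_j)\big)\Big)=G_\alpha+O(s).\qquad\square
$$

*Proof of the upper bound in Theorem 1(a).* List all subsets of $W$ cut out by closed affine halfspaces. By Sauer's lemma, there are at most $(d+1)^{v+1}$. Under the optimal scorer, at least half of the positives are tied or outranked by at most $2D^*/b$ negatives. Thresholding at the lowest score among these positives gives (3) with $\alpha=1$. Apply Lemma 3 with $Q=0$. □

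### 4.2 Fitting linear scorers

**Lemma 4 (Linear proposals).** *Linear scorers admit a polynomial-time proposal routine with factor $v$ that makes $O(v\log^2d)$ queries and lists $\mathrm{poly}(d)$ sets.*

*Proof.* If $h\le b$, return only $W$. Otherwise put $m=40v$.

**One trial.** A *block of length $n$* consists of a uniform positive $i$ and $n$ uniform negatives, drawn independently from $W$. A vector $w$ *fits* the block if $\langle w,x_i-x_j\rangle\ge1$ for each of its negatives $j$. Draw $m$ blocks, and let $\widehat w$ be the vector of minimum Euclidean norm fitting all of them. Set $\widehat w=0$ if there is none. This convex quadratic program is solvable exactly in polynomial time (Kozlov et al., 1980).

The routine performs $R=\lceil\log(200d)\rceil$ independent trials for each power of two $n\le h/b$. It lists $W$ and all superlevel sets of the resulting scorers.

**A useful block length.** Put $\varepsilon=D^*/(bh)$. If $\varepsilon>1/(40m)$, then $h<40mD^*/b$, so $W$ satisfies (3). Otherwise consider the largest power of two with

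$$
n\le\min\{h/b,\;1/(40m\varepsilon)\}.
$$

Scale an optimal vector $w^*$ so that every correctly ordered pair has score gap at least one. Call a block *clean* if $w^*$ fits it. A block fails to be clean with probability at most $n\varepsilon\le1/(40m)$.

Add a fresh block to the $m$ training blocks. Suppose that all $m+1$ are clean, and let $\overline w$ be their minimum-norm solution. By the optimality conditions and Carathéodory's theorem for cones, $\overline w$ is a nonnegative combination of at most $v$ active constraint vectors. It is then also the unique minimum-norm solution of any subsystem containing these constraints. Hence at most $v$ blocks are not fitted by the solution of the other $m$. Exchangeability gives

$$
\Pr[\widehat w\text{ does not fit the fresh block}]
\le\frac{m+1}{40m}+\frac v{m+1}<\frac1{16}.
$$

By Markov's inequality, with probability at least $3/4$, the trial produces a vector that fits a fresh block with probability at least $3/4$.

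Fix such a vector. If a positive is tied or outranked by more than $h/n$ negatives, a block containing it fails with probability at least $1-(1-1/n)^n>1/2$. At most half of the positives can have this property. Some superlevel set therefore contains at least half of the positives and at most

$$
h/n\le2\max\{b,\;40mD^*/b\}
$$

negatives. This is (3) with $\alpha=v$. All $R$ trials fail with probability at most $4^{-R}\le1/(200d)$.

**Obtaining the samples.** Different block lengths may share samples. It suffices to obtain $M=mR$ positives and $M\lfloor h/b\rfloor$ negatives. The positives cost $O(M\log d)$ queries.

For the negatives, draw $4M\lfloor h/b\rfloor$ uniform items from $W$ and label them using Lemma 2. Each draw is negative with probability at least $1/2$, and the expected number of positive draws is at most $4M$. Abort and return $W$ if more than $8M$ positives appear or too few negatives are obtained. Chernoff bounds make this probability at most $e^{-4M/3}+e^{-M/2}\le1/(200d)$. Conditional on the labels, the negative draws are independent and uniform. The total cost is $O(M\log d)=O(v\log^2d)$. □

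Lemmas 3 and 4 prove Theorem 1(b).

### 4.3 From detection to recovery

**Lemma 5 (Proposals from a detector).** *An $\alpha$-detector yields a polynomial-time proposal routine with factor $\alpha$ that makes $\mathrm{poly}(v,\log d)$ queries and lists $O(\log d)$ sets.*

Appendix B proves this by boosting. The two label classes are normalized differently, so the procedure may miss half of the positives while retaining only $O(b+\alpha D^*/b)$ negatives. The training cost is therefore polynomial in $\log d$, even when the shortlist is a tiny fraction of the items. Lemmas 3 and 5 prove Theorem 2(i).

## 5 WHAT EFFICIENT RECOVERY CAN EXPLOIT—AND WHAT IT CANNOT

### 5.1 Finer ranking measures

For a supplied ranking with positive ranks $\rho_1<\dots<\rho_s$, Anonymous (2026) refines the AUC guarantee to $O(\Psi)$ queries, where $\Psi=\sum_i\log(e\rho_i/i)$. Under Assumption 1, this refinement has no efficient counterpart when the ranking is unknown.

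**Proposition 1 (Nearly perfect precision without savings).** *Under Assumption 1, for every polynomial regime and every polynomial-time algorithm, there is $c>0$ with the following property. For infinitely many $v$, there is an instance with exactly $d$ items on which*

1. *a linear scorer places at least $(1-v^{-c})s$ positives above every negative;*
2. *the algorithm outputs $S$ within $\log_2\binom ds-4$ queries with probability less than $2/3$.*

The proof is in Appendix A.1. The scorer in part 1 has average precision at least $1-v^{-c}$, and

$$
\Psi\le s+sv^{-c}\log d=s+o(s).
$$

Its ranking, if supplied, would permit recovery with $O(s)$ queries. Since $d/s$ may be any fixed power of $v$, no polynomial-time algorithm can guarantee $O(\min_w\Psi_w+s\log v)+\mathrm{poly}(v,\log d)$ queries. AUC behaves differently: by Theorem 1(b), its overhead is at most $\log_2v+O(1)$ per positive at every sparsity, apart from the training term.

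### 5.2 A class with an exact leading constant

For *parity scorers*, a feature is a tuple of $\lceil\log_2v\rceil$ vectors in $\mathbb F_2^v$. The scorer $f_w$ equals one if $w$ is orthogonal to the whole tuple, and zero otherwise. Here Theorem 2 determines the overhead, including its leading constant, under low-noise learning parity with noise (cf. Alekhnovich, 2003).

**Proposition 2.** *Parity scorers admit polynomial-time recovery with $G_v+O(s)+\mathrm{poly}(v,\log d)$ queries. Suppose that, for every $0<\theta'<1$, no polynomial-time algorithm distinguishes noisy parity samples in dimension $n$, with noise rate $n^{-\theta'}$, from uniform samples. Then, for every $0<\theta<1$, no polynomial-time algorithm has budget $G_{v^\theta}-5$ in any polynomial regime.*

*Proof.* Draw $4v$ tuples from $P$ and one from $N$. Accept if the last tuple is not contained in the span of the others. If $P=N$, at most $v$ of the $4v+1$ exchangeable tuples can have this property, so the acceptance probability is at most $1/4$.

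If $\mathrm{err}(P,N)\le1/(50v)$, some scorer satisfies $P(f_w=0)\le1/(50v)$ and $N(f_w=1)\le1/(50v)$. The test then accepts with probability at least $0.9$. This is a $50v$-detector, and Theorem 2(i) gives the upper bound.

For the lower bound, we may take $\theta$ rational and choose $\theta<\theta'<1$. Let $P$ consist of tuples of noisy parity samples $(y,\langle y,k\rangle+\xi)$ with secret $k\in\mathbb F_2^{v-1}$. Let $N$ be uniform. The vector $w=(k,1)$ has ranking error at most

$$
\lceil\log_2v\rceil(v-1)^{-\theta'}+1/v=o(v^{-\theta}).
$$

Uniform samples instead give $P=N$. A $10\lceil v^\theta\rceil$-detector would thus contradict the hypothesis. Apply Theorem 2(ii). □

**Conclusion.** When the ranking must be learned efficiently, recovery follows the AUC curve with the ranking error multiplied by the detection threshold $\alpha$ of the scorer class, up to $O(s)$ and a training term. For linear scorers, the resulting overhead is at most $\log_2v+O(1)$ queries per positive. Under exponential CLWE, its order is optimal in the range of Corollary 1.

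## A PROOFS OF THE COMPUTATIONAL LOWER BOUNDS

Each reduction chooses $S$, constructs features, and simulates the recovery algorithm. It accepts if the algorithm outputs $S$ within the proposed budget. A negative budget is impossible, so we assume that it is nonnegative.

Real samples are rounded to $n$ binary places before features are computed. The reduction rejects if a sample coordinate exceeds $n$ in absolute value, which has probability $o(1)$. We pad each instance to exactly $d$ items with negatives marked by one extra coordinate. A sufficiently negative weight on that coordinate puts them below all other items, so they contribute no displacement.

### A.1 Continuous LWE

**Parameters.** Fix a small rational $0<\delta\le1/2$, and put $\lambda=2\delta\log(2e/\delta)$. For large $n$, choose integers $k$ and $v$ with

$$
\delta n\le k\le\delta n+4,\qquad k\equiv2\pmod4,\qquad e^{\lambda n}\le v\le2e^{\lambda n}.
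$$

The number of monomials of degree at most $k$ in $n+1$ variables is

$$
\binom{n+1+k}{k}\le(2e/\delta)^k\le v-1.
$$

Fix a rational $0<c\le\delta^2/(50000\lambda)$. Put $\alpha=\lceil v^c\rceil$, and define $d'$ as in Lemma 1.

**Features.** Choose a uniform $s$-subset $S$ of $[d']$. Give each positive $n^2$ samples from the challenge source. Give each other item of $[d']$ $n^2$ freshly generated null samples. An item's features are the averages, over its samples $(y,z)$, of all monomials of degree at most $k$. Add the padding coordinate, and fill any unused coordinates with zeros.

For large $n$, the construction and simulation use at most $v^{A}$ time and samples. The exponent $A$ depends on the regime and the time bound, but not on $\delta$. Since $\lambda\to0$ as $\delta\to0$, we may fix $\delta$ so that $v^A\le2^{\kappa n}$ for large $n$.

**Null source.** The features are independent of $S$. By Lemma 1, the acceptance probability is below $0.09$.

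**Planted source.** For each sample, write

$$
\phi=2\pi\big(z-2\sqrt n\,\langle u,y\rangle\big).
$$

The mean of $\cos\phi$ is $e^{-2\pi^2/400}>0.95$ for a planted sample and zero for a null sample. By Hoeffding's inequality, with probability at least $1-de^{-0.08n^2}=1-o(1)$, the average of $\cos\phi$ is at least $0.55$ on every positive and at most $0.4$ on every negative in $[d']$. Rounding changes each phase by $O(n2^{-n})$.

Let $p_k$ be the degree-$k$ Taylor polynomial of the cosine. Since $k\equiv2\pmod4$, repeated integration of $\cos x\le1$ gives

$$
p_k(x)\le\cos x\qquad\text{for all real }x. \tag{4}
$$

Taylor's theorem gives

$$
|p_k(x)-\cos x|\le\Big(\frac{e|x|}{k+1}\Big)^{k+1}\le2^{-k}
\qquad\text{for }|x|\le k/6. \tag{5}
$$

Score an item by its average of $p_k(\phi)$, evaluated at the rounded samples. This is a linear function of its features. By (4), every negative scores below $1/2$.

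Call a positive *exceptional* if one of its samples has $|\langle u,y\rangle|>k/(100\sqrt n)$. For any other positive, every phase has absolute value at most $2\pi+4\pi k/100+o(1)\le k/6$. By (5), its score exceeds $1/2$. A given positive is exceptional with probability at most

$$
2n^2\exp\Big(-\frac{k^2}{20000n}\Big)\le2n^2e^{-\delta^2n/20000}\le v^{-2c}.
$$

By Markov's inequality, at most $s/\alpha$ positives are exceptional, with probability $1-o(1)$. On these events,

$$
D^*\le(s/\alpha)(d'-s)\le D .
$$

An algorithm with budget $G_{v^c}-5\le G_\alpha-5$ would therefore make the reduction accept with probability at least $2/3-o(1)$. This contradicts Assumption 1 and proves Theorem 1(c). □

*Proof of Proposition 1.* Use the same construction with $d'=d$. With probability $1-o(1)$, a planted instance has property 1. Under the null source, the probability of outputting $S$ within $\log_2\binom ds-4$ queries is at most $1/16$. If the proposition failed, the algorithm would succeed with probability at least $2/3$ on every instance with property 1, for all large $v$. The reduction would again contradict Assumption 1. □

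### A.2 Planted sparse vectors

Increasing $\theta$ slightly, assume that it is rational. Choose $a'>a$ and $\theta'>\theta$ with $\theta'<1-a'/2$. Put $n=v-2$, $\alpha=\lceil v^\theta\rceil$, and

$$
K=\Big\lfloor\min\Big\{\frac ds,\,1+\frac{\alpha D}{s^2}\Big\}\Big\rfloor,
\qquad \tau=\frac1{100sK^2}.
$$

Then $s\log_2K\ge G_\alpha-s$. Apply Assumption 2 with parameters $a'$ and $\theta'$, and with $B$ large enough that $300sK^3n^2\sigma\le1/4$. For large $v$, at least $2s$ challenge samples are available. Name them $z_i,z_i'$ for $i\in[s]$.

**Features.** The items are the pairs $(i,j)\in[s]\times[K]$. Choose independent uniform $t_i\in[K]$, and let $S=\{(i,t_i):i\in[s]\}$. With $e_1$ the first coordinate vector, define

$$
y_i=z_i+\tau t_ie_1,\qquad y_i'=z_i'+\tau t_i^2e_1,\qquad
x_{i,j}=(2jy_i-y_i',\;j^2).
$$

The padding coordinate brings the dimension to $v$.

**Null source.** For fixed $(t_i)$, the combined shift of the $2s$ Gaussian samples has norm at most $\tau K^2\sqrt{2s}$. It therefore changes their joint law by at most $0.01$ in total variation. To retain this bound with finite precision, choose the grid so that it contains the shifts: round here to multiples of $\tau2^{-n}$.

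Without the shift, the features are independent of $S$, which is uniform on $K^s$ supports. With at most $G_\alpha-s-5$ queries, the acceptance probability is thus at most $1/32+0.01$.

**Planted source.** The weight vector $(u/(\tau u_1),-1)$ gives item $(i,j)$ the score

$$
-(t_i-j)^2+\frac{2j\langle u,z_i\rangle-\langle u,z_i'\rangle}{\tau u_1}. \tag{6}
$$

With probability $1-o(1)$, we have $|u_1|\ge1/n$, and all the variables $g$ from Assumption 2 have absolute value at most $n$. Call group $i$ *clean* if both of its samples have $\xi=0$. In a clean group, the second term of (6) has absolute value at most

$$
3Kn^2\sigma/\tau=300sK^3n^2\sigma\le1/4.
$$

Rounding adds $o(1)$. Hence every positive in a clean group outranks every negative in a clean group.

Let $J$ count the other groups. Then $\mathbb EJ\le2\rho s$, and at most $2Js(K-1)$ pairs are misordered. This bound has expectation at most

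$$
4\rho s^2(K-1)\le4\rho\alpha D=o(D),
$$

because $\rho=n^{-\theta'}$. Thus $D^*\le D$ with probability $1-o(1)$. An algorithm with the stated budget would give acceptance probability at least $2/3-o(1)$, contradicting Assumption 2. This proves Theorem 1(d). □

## B BOOSTING A DETECTOR INTO A SHORTLIST

We prove Lemma 5. Let $m$ be the detector's sample size, and set

$$
\gamma=\frac1{6m},\qquad \zeta=\frac\gamma{200},\qquad L=1+\log(1+d),\qquad \tau=\frac\zeta{2L}.
$$

Run the procedure below for each $X\in\{b,2b,4b,\dots\}$ with $X\le d$. List its outputs together with $W$. It suffices to analyze the least $X$ in this sequence satisfying $X\ge36\alpha D^*/b$. If that value exceeds $d$, then $W$ already satisfies (3).

### B.1 The potential and its distributions

Let $\ell(z)=\log(1+e^z)$. We use

$$
0\le\ell''\le\ell'\le\min\{1,\ell\},\qquad
\ell'(z)+\ell'(-z)=1,\qquad
\ell'(z+t)\le e^{|t|}\ell'(z).
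$$

Maintain scores $F\in\mathbb R^W$, initially all equal to $-\log d$. Define

$$
\Phi(F)=\frac1b\sum_{i\in W\cap S}\ell(-F_i)+\frac1X\sum_{j\in W\setminus S}\ell(F_j).
$$

Initially $0\le\Phi\le L$. Put

$$
p=\frac1b\sum_{i\in W\cap S}\ell'(-F_i),\qquad
q=\frac1X\sum_{j\in W\setminus S}\ell'(F_j).
$$

Let $P$ give positive $i$ mass $\ell'(-F_i)/(pb)$, and let $N$ give negative $j$ mass $\ell'(F_j)/(qX)$. The derivative of $\Phi$ in a direction $g\in\mathbb R^W$ is

$$
-p\,\mathbb E_Pg+q\,\mathbb E_Ng. \tag{7}
$$

In each iteration, use fresh uniform positives to obtain an estimate $\widehat p$ within $\zeta$ of $p$. The identity

$$
q=\frac1X\sum_{j\in W}\ell'(F_j)-\frac bX(1-p)
$$

then gives an estimate $\widehat q$ within $\zeta$ of $q$. The sum on the right requires no labels.

### B.2 One iteration

**Unequal masses.** If $|\widehat p-\widehat q|>4\zeta$, take the constant direction $g=\operatorname{sign}(\widehat p-\widehat q)$. Then (7) is at most $-2\zeta$.

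**Two small masses.** Otherwise, if $\widehat p\le1/5$, stop and output $A=\{i:F_i\ge0\}$. Here $p,q\le1/4$. Since $\ell'(z)\ge1/2$ for $z\ge0$, the set $A$ misses at most $b/2$ positives and contains at most $X/2$ negatives. It satisfies (3).

**Two large masses.** In the remaining case, $p,q\ge1/6$ and $|p-q|\le6\zeta$. Each pair has probability at most $36/(bX)$ under $P\times N$. The corresponding feature distributions therefore have ranking error at most

$$
36D^*/(bX)\le1/\alpha .
$$

Both distributions can be sampled. For $P$, draw a uniform positive $i$ and retain it with probability $\ell'(-F_i)$. The acceptance probability is $p\ge1/6$. For $N$, draw $j\in W$ with probability proportional to $\ell'(F_j)$, query it, and retain it if it is negative. The acceptance probability is at least $qX/(qX+b)\ge1/7$.

Let $a_r$ be the detector's acceptance probability when the first $r$ entries of its first list come from $P$ and all other entries of both lists come from $N$. Then $a_m-a_0\ge1/3$.

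Choose $r\in[m]$ uniformly. Fill the first $r-1$ entries from $P$, leave entry $r$ empty, fill the other entries from $N$, and fix the detector's coins. Inserting $x_i$ into the empty entry defines a function $g_0:W\to\{0,1\}$. It can be evaluated on all of $W$ without queries. Telescoping gives

$$
\mathbb E\big[\mathbb E_Pg_0-\mathbb E_Ng_0\big]=\frac{a_m-a_0}m\ge2\gamma .
$$

Average independent copies of $g_0$ to obtain $g:W\to[0,1]$ with $\mathbb E_Pg-\mathbb E_Ng\ge\gamma$. Then (7) is at most

$$
-p\gamma+|p-q|\le-\gamma/6+6\zeta\le-2\zeta .
$$

### B.3 Termination and cost

Unless the procedure stops, replace $F$ by $F+\tau g$. Along this step, the second derivative of $\Phi$ is at most $e^\tau(p+q)\le2\Phi(F)\le2L$. Hence

$$
\Phi(F+\tau g)\le\Phi(F)-2\zeta\tau+L\tau^2\le\Phi(F)-\zeta\tau .
$$

The potential stays below $L$ and is nonnegative. The procedure therefore stops within $\lceil2L^2/\zeta^2\rceil+1$ iterations. Impose this limit for every $X$.

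Use $O(m^2\log(dm))$ samples for each estimate of $p$ and the same number of copies in each average. Allow $O(\log(dm))$ attempts for each rejection sample, and abandon that run if they all fail. With sufficiently large constants, Hoeffding's inequality and a union bound make the total failure probability at most $1/(200d)$. Computing the sampling probabilities and estimates to polynomially many bits contributes at most another $1/(200d)$.

Each attempt costs $O(\log d)$ queries. The routine thus makes $\mathrm{poly}(m,\log d)$ queries and runs in polynomial time. This proves Lemma 5. □

## C SCOPE AND EXTENSIONS

**The leading constant.** We do not determine the exact overhead for real linear scorers. In the range of Corollary 1 with $s=v^{1+o(1)}$, Assumption 2 places its coefficient between $1/2$ and $1$. Assumption 1 covers every polynomial regime, but its coefficient depends on the regime and the time bound.

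**Few positives.** The training term in Theorem 1 is absorbed when $s\ge v\log^3d$. The upper bounds remain valid below this threshold, but we do not claim that they are tight there. The additive $O(s)$ also hides the sublinear budgets available when a nearly perfect ranking is supplied.

**Worst-case features.** The upper bounds hold for all feature sets. The lower bounds use constructed features, so they leave room for smaller overheads under distributional assumptions.
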